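# Veto-Consensus Multiple Kernel Learning: Convex Algorithms with Matching Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A veto-consensus classifier accepts a point when each of $M$ kernel rules accepts it. We study the time needed to predict as well as the best such classifier, measured by its ramp loss, in terms of the total norm $B$ of its rules at unit margin. For any normalized kernels and any input distribution, one convex method runs in time $\exp(\tilde O(B^{2/5}))$ on separable data, $\exp(\tilde O(B^{1/2}))$ when only the negative class is noisy, and $\exp(\tilde O(B))$ under arbitrary noise. The method is improper, and the excess error is inverse polynomial in $B$. All three exponents are optimal for statistical query algorithms. They are optimal for all algorithms if continuous learning with errors is exponentially hard. On separable data the bounds match, up to logarithmic factors in the exponent, for every list of individual norms. Finally, under the same hardness assumption, a polynomial-time learner for separable data must request the hidden subgroup of $B^2/\mathrm{polylog}\,B$ examples in the worst case, while $2B^2$ requests always suffice.

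## 1 Introduction

Multiple kernel learning (MKL) is well understood when the kernels are combined linearly, since training is then convex. Non-linear combinations describe more structure, but their computational cost is much less clear. A basic example is the veto-consensus classifier of Zhou, Hu, and Spanos (2016). It models a negative class made of several hidden subgroups. Each subgroup is rejected by a rule in its own kernel, and a point is positive only if no rule rejects it.

That work sought the performance of the globally optimal classifier without a combinatorial search over subgroup assignments. Its descent procedure does not achieve this, for a reason given in Section 3.2. Three questions therefore remain. How much of the search can a convex method avoid? Does it matter which class is noisy? Would a few subgroup labels make the problem easy?

We answer these questions in terms of the regularizer of the veto-consensus objective, the total norm $B$ of the rules. Exhaustive search over $M$ rules of equal norm costs $\exp(\tilde O(B^2))$. Table 1 gives the exponent that replaces 2 when the learner may output any classifier.

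**Table 1:** The worst-case cost is $\exp(\tilde\Theta(B^{\alpha}))$ for normalized kernels and inverse-polynomial excess error. The lower bounds hold for statistical query (SQ) algorithms. Except in the last row, they hold for all algorithms under Assumption 1.

| Combination | Data | $\alpha$ |
|---|---|---|
| Veto-consensus | separable | $2/5$ |
| Veto-consensus | only the negative class noisy | $1/2$ |
| Veto-consensus | only the positive class noisy | $1$ |
| Veto-consensus | both classes noisy | $1$ |
| Majority vote | separable | $2/3$ |
| Arbitrary Boolean function | separable | $2$ |

The first row follows from a finer law. If the rules have norms $b_1\ge b_2\ge\cdots$, then the logarithm of the SQ cost is, up to logarithmic factors,

$$\max\{k:\ b_k\ge k^2\}.$$

Separable data are thus hard only when many rules have small margins simultaneously. The next two rows show that noise in the two classes has very different costs. We also prove, under Assumption 1, that a polynomial-time learner needs nearly as many subgroup labels as a fully supervised perceptron uses.

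## 2 Related Work

With linear kernels the classifier is an intersection of halfspaces, and the total norm regularizer is that of Kantchelian et al. (2014). Finding two consistent halfspaces is NP-hard (Megiddo 1988). For $M$ rules of norm $b$, random projection and search take time $\exp(\tilde O(Mb^2))$ (Arriaga and Vempala 2006), and a greedy variant takes $\exp(\tilde O(b^2))$ (Gottlieb et al. 2018). The recent bounds of Alman, Patel, and Servedio (2026) and Patel and Vempala (2026) are exponential in the square root of the dimension.

The closest upper bound is by Klivans and Servedio (2008). They give one construction from Chebyshev polynomials and another from the rational approximations of Newman (1964) and Beigel, Reingold, and Spielman (1995). In our notation these cost $\exp(\tilde O(\min\{M,\sqrt{b_1}\}))$, which is $\exp(\tilde O(\sqrt B))$ in the worst case. Goel and Klivans (2019) give a kernel version of the Chebyshev construction. Our separable bound places both constructions in one polynomial. For one rule of norm $B/\sqrt2$ and $B^2/2$ rules of norm 1, it lowers the cost from $\exp(\tilde O(\sqrt B))$ to quasi-polynomial.

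Under arbitrary noise, Shalev-Shwartz, Shamir, and Sridharan (2011) learn a single rule in time $\exp(\tilde O(B))$. We obtain this bound for any number of rules by grouping them by norm, an idea taken from variable-time quantum search (Ambainis 2010). Our upper bound for a noisy negative class is the one-sided polynomial method of Kanade and Thaler (2014), applied to the Chebyshev construction above. The last row of Table 1 is essentially known (Klivans, O'Donnell, and Servedio 2004; Kearns 1998) and is included for comparison.

Our hard instances use hidden-direction distributions (Diakonikolas, Kane, and Stewart 2017) in the form of continuous learning with errors (Bruna et al. 2021). Tiegel (2024) lifted such distributions to intersections of halfspaces, and Patel and Vempala (2026) used his approach to obtain tight bounds in the dimension. Diakonikolas, Kane, and Ren (2023) used them for agnostic learning of one halfspace. We use the same lifting and show that its norms meet our upper bounds. Dundar et al. (2008) assume that some subgroup labels are available. We are not aware of an earlier lower bound on how many are needed.

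## 3 Problem Formulation

### 3.1 The Classifier and the Benchmark

Let $\kappa_1,\dots,\kappa_M$ be kernels with feature maps $\phi_m$, normalized so that $\kappa_m(x,x)\le1$. They may coincide. A *rule* is a function
$$f_m(x)=\langle w_m,\phi_m(x)\rangle+c_m,$$
and its *norm* is $\|w_m\|+|c_m|$. A *profile* is a list $b_1\ge\dots\ge b_M\ge1$ of upper bounds on these norms. Its *total norm* is
$$B=\Big(\sum_m b_m^2\Big)^{1/2}.$$
Hence $|f_m|\le b_m$ and $M\le B^2$. The veto-consensus score is $g=\min_m f_m$.

Examples $(x,y)$, with $y\in\{-1,+1\}$, are drawn independently from an arbitrary distribution. Our benchmark is the ramp loss
$$L(g)=\mathbb E\,\Psi(yg(x)),\qquad \Psi(t)=\min\{1,[1-t]_+\}.$$
A learner succeeds if its expected classification error is at most $L(g)+\varepsilon$, where $0<\varepsilon\le1/2$. Time counts arithmetic operations and kernel evaluations, both in training and in prediction. The notation $\tilde O$ hides powers of $\log(2B/\varepsilon)$.

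**Definition 1.** The positive class is *clean* for $g$ if $g(x)\ge1$ almost surely when $y=+1$. The negative class is *clean* if $g(x)\le-1$ almost surely when $y=-1$. The data are *separable* if both classes are clean. For a Boolean function $\Phi$, the data are *$\Phi$-separable* if almost surely $|f_m(x)|\ge1$ for every $m$ and $y=\Phi(\operatorname{sign}f_1(x),\dots,\operatorname{sign}f_M(x))$.

A class that is not assumed clean may have any distribution.

### 3.2 The Hidden Variable Objective

At unit margin, the objective of Zhou, Hu, and Spanos charges $\max_m[1-f_m]_+$ for a positive example and $\min_m[1+f_m]_+$ for a negative one. Both expressions equal $[1-yg]_+$, which dominates $\Psi(yg)$. A learner that competes with every $L(g)$ therefore has error at most $\varepsilon$ above the global minimum of this hinge risk over rules of the given profile.

Their procedure replaces each minimum over $m$ by simplex weights $\lambda$ and minimizes a convex function $\mathcal J_d(\lambda)$. However, for fixed rules the objective is affine in $\lambda$, so its infimum over the rules is concave in $\lambda$. Duality identifies this infimum with $-\mathcal J_d(\lambda)$. Minimizing $\mathcal J_d$ thus maximizes the objective over assignments. We take a different route and compete with the optimal rules without finding them.

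## 4 Product Kernel Learning Method

The method is hinge-loss gradient descent in the kernel
$$K_D=\left(\frac{1+\kappa_1+\dots+\kappa_M}{M+1}\right)^{D}.$$

**Algorithm 1**

> **Input:** degree $D$, radius $R$, examples $(x_i,y_i)_{i=1}^l$
>
> Set $h_1=0$ and $\eta=R/\sqrt l$.
>
> **For** $i=1,\dots,l$: let $h_{i+1}$ be the projection of
> $$h_i+\eta\, y_i\,\mathbf 1[y_ih_i(x_i)<1]\,K_D(x_i,\cdot)$$
> onto the ball of radius $R$.
>
> Set $\bar h=\frac1l\sum_{i\le l}h_i$ and draw $\zeta$ uniformly from $[-1,1]$.
>
> **Return** $x\mapsto\operatorname{sign}(\bar h(x)-\zeta)$.

It takes $O(l^2(M+D))$ operations. Its analysis only requires that a good polynomial in the unknown rules exists.

**Proposition 1.** *Let $G$ be a polynomial of total degree at most $D$ with $|G|\le W$ on $\prod_m[-b_m,b_m]$. If $R\ge W(12M)^{2D}$ and $l\ge R^2/\varepsilon^2$, the expected error of Algorithm 1 is at most*
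$$\tfrac12\,\mathbb E\big[1-y\,G(f_1(x),\dots,f_M(x))\big]_++\varepsilon .$$

Define two indices of a profile:
$$H_{\rm veto}=\max\{k:b_k\ge k^2\},\qquad H_{\rm maj}=\max\{k:b_k\ge k\}.$$

**Theorem 1 (Separable data).** *With suitable $D$, $R$ and $l$, Algorithm 1 has expected error at most $\varepsilon$ and runs in time $\exp(O(E\log^3(2B)))\,\varepsilon^{-4}$, where*

1. *$E=H_{\rm veto}\le B^{2/5}$ if the data are separable;*
2. *$E=H_{\rm maj}\le B^{2/3}$ if $M$ is odd and the data are majority-separable;*
3. *$E=M\le B^2$ if the data are $\Phi$-separable for some $\Phi$.*

In part 1, each of the $k$ largest rules adds only a polylogarithmic amount to the degree. All remaining rules together add $\tilde O(\sqrt{b_{k+1}})$. The index $H_{\rm veto}$ balances these costs. It also covers other regularizers, since $H_{\rm veto}\le\|b\|_p^{p/(2p+1)}$ for every $p\ge1$.

**Theorem 2 (Noisy data).** *Let $g$ be any veto-consensus score with the given profile. With suitable $D$, $R$ and $l$, Algorithm 1 has expected error at most $L(g)+\varepsilon$ and runs in time*

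1. *$\exp(O(\sqrt{b_1}\,\log^2(2B/\varepsilon)))$ if the positive class is clean for $g$;*
2. *$\exp(O(B\log^4(2B/\varepsilon)))$ for an arbitrary distribution.*

For the bounds in Table 1, the parameters can be set from $B$ and $\varepsilon$ alone.

## 5 Lower Bounds

### 5.1 Running Time

An SQ learner of *cost* $T$ makes at most $T$ adaptive queries $q(x,y)\in[-1,1]$ and receives each expectation within $1/T$ (Kearns 1998). Suppose the base features are explicit and have dimension $\mathrm{poly}(B)$. Algorithm 1 can then estimate population subgradients coordinate by coordinate, so the exponents of Section 4 are also attained in this model.

For general algorithms we use the following problem. Let $z\sim N(0,I_n)$. Under $P_0$, a phase $\theta\in\mathbb R/\mathbb Z$ is uniform and independent of $z$. Under $P_v$, for a unit vector $v$,
$$\theta=\sqrt n\,\langle v,z\rangle+e \pmod 1,$$
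where $e$ is independent noise with $|e|\le1/16$.

**Assumption 1.** *Let $v$ be uniform on the sphere, and let $e$ be $N(0,n^{-2})$ conditioned on $|e|\le1/16$. There is $c_0>0$ such that, for all large $n$, no algorithm of running time $2^{c_0n}$, uniform or not, distinguishes samples of $P_v$ from samples of $P_0$ with advantage $1/3$.*

The conditioning removes probability $e^{-\Omega(n^2)}$, so this is the exponential hardness of continuous learning with errors. Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from worst-case lattice problems. The exponential form is an assumption.

**Theorem 3.** *There are constants $c>0$ and $E_0$ with the following property. Fix any profile and any of the tasks below with $E\ge E_0$.*

| Data | $E$ | Required expected error |
|---|---|---|
| separable | $H_{\rm veto}$ | $1/4$ |
| majority-separable, $M$ odd | $H_{\rm maj}$ | $1/4$ |
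| positive class clean for $g$ | $\sqrt{b_1}$ | $L(g)+1/(50\sqrt E)$ |
| negative class clean for $g$, $M\ge2$ | $b_2$ | $L(g)+1/(50\sqrt E)$ |

*Every SQ learner for the task has cost at least $e^{cE}$, even if all base kernels equal one linear kernel in dimension $O(E^2)$. Under Assumption 1, every learner needs time $e^{cE}$.*

To obtain Table 1, take about $B^{2/5}$ equal rules in the first row and about $B^{2/3}$ in the second. Take one rule in the third row and two equal rules in the fourth.

With a single rule, the two one-sided noise problems are mirror images, and both have exponent $1/2$. A second rule raises the exponent for a noisy positive class to 1. No number of rules raises the exponent for a noisy negative class.

**Corollary 1.** *Consider a family of Boolean functions that contains the constants and projections and is closed under composition. For data that are $\Phi$-separable with $\Phi$ in the family, and explicit features of dimension $\mathrm{poly}(B)$, the worst-case SQ cost at error $1/4$ is:*

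1. *polynomial in $B$, if every member depends on at most one input;*
2. *$\exp(\tilde\Theta(B^{2/5}))$, if the family consists of the conjunctions or of the disjunctions;*
3. *$\exp(\tilde\Theta(B^{2}))$ otherwise.*

Among such families, veto-consensus and its mirror image are the only non-trivial ones whose SQ exponent is below that of exhaustive search.

### 5.2 Subgroup Labels

Now suppose the data are separable. The learner may select any negative training example and request its *subgroup label*, which is an index $m$ with $f_m(x)\le-1$.

**Theorem 4.**

1. *A polynomial-time learner attains expected error $\varepsilon$ with $\lceil 2B^2/\varepsilon\rceil$ examples and at most $2B^2$ subgroup labels.*
2. *Under Assumption 1 there is $c>0$ such that the following holds for large $B$ and $B\le T\le\exp(cB^{2/5})$. Any learner that runs in time $T$ and attains expected error $1/10$ on all separable data of total norm at most $B$ must, in the worst case, request at least*
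$$\frac{c\,B^2}{(\log T)^4\,\log\log T}$$
*subgroup labels. This holds even for one linear kernel and $M=O(\log T)$.*

For polynomial or quasi-polynomial $T$, the two parts match up to logarithmic factors. By Theorem 1, no subgroup labels are needed in time $\exp(\tilde O(B^{2/5}))$. The need for them is therefore purely computational.

## 6 Conclusion and Discussion

We have obtained three results. (1) The SQ cost of separable veto-consensus learning is governed, for every profile, by $H_{\rm veto}$. (2) In terms of the total norm and at inverse-polynomial excess error, one improper convex method attains the optimal SQ exponents $2/5$, $1/2$ and $1$. (3) Under Assumption 1, these exponents are optimal for all algorithms, and polynomial-time learning of separable data needs $\tilde\Theta(B^2)$ subgroup labels.

Several questions remain. (1) Our bounds hide logarithms in the exponent. They do not decide whether two rules can be learned in polynomial time, a long-standing problem (Diakonikolas et al. 2025). (2) The noisy lower bounds use excess error of order $B^{-1/4}$ and $B^{-1/2}$. We do not determine the noisy exponents at constant excess error. (3) Theorem 4 leaves a gap when $\log T$ is a small power of $B$.

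## 7 Appendix

### 7.1 Three Univariate Polynomials

The following constructions are classical.

**Lemma 1.** *Let $\ell\ge1$ and $0<\delta\le1/2$.*

1. *There is a nonnegative polynomial $q=q_{\ell,\delta}$ of degree $O(\sqrt\ell\log(1/\delta))$ with $q(0)=1$, $q\ge1$ on $(-\infty,0]$, $q\le1$ on $[0,\ell]$ and $q\le\delta$ on $[1/2,\ell]$. On $[-\ell,\ell]$ it is at most $5^{\deg q}$.*
2. *There is a polynomial $s=s_{\ell,\delta}$ of degree $O(\ell\log(1/\delta))$ mapping $[-\ell,\ell]$ into $[0,1]$, with $s\ge1-\delta$ on $[-\ell,0]$ and $s\le\delta$ on $[1/2,\ell]$.*
3. *There is a nonnegative polynomial $a=a_{\ell,\delta}$ of degree $O(\log(2\ell)\log(1/\delta))$ with $a(-t)\ge a(t)$ for $t\le0$. For $t\in[1,\ell]$ it satisfies $a(t)\ge1$ and $a(-t)\le\delta a(t)$. On $[-\ell,\ell]$ it is at most $(2\ell)^{\deg a}$.*

*Proof.* (1) With $T_d$ the Chebyshev polynomial, set
$$q(t)=T_d\Big(1+\frac{1-2t}{2\ell}\Big)^2\Big/\,T_d\Big(1+\frac1{2\ell}\Big)^2 .$$
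We have $|T_d|\le1$ on $[-1,1]$, and $T_d$ is increasing on $[1,\infty)$. Also $T_d(5/2)\le5^d$ and $T_d(1+\frac1{2\ell})\ge\frac12(1+\ell^{-1/2})^d$. All the claims follow for a suitable $d=O(\sqrt\ell\log(1/\delta))$.

(2) Consider the function that equals $7/8$ for $t\le0$, equals $1/8$ for $t\ge1/2$, and is linear in between. By Jackson's theorem, a polynomial of degree $O(\ell)$ approximates it within $1/8$ on $[-\ell,\ell]$. Compose that polynomial with $u\mapsto\Pr[\mathrm{Bin}(r,u)>r/2]$ for $r=O(\log(1/\delta))$, and apply Hoeffding's inequality.

(3) Set $a(t)=\prod_{j=0}^{\lfloor\log_2\ell\rfloor}(t+2^j)^{2r}$, where $r$ is least with $9^{-r}\le\delta$. For $t\ge0$, every ratio $|2^j-t|/(2^j+t)$ is at most 1. For $t\in[1,\ell]$, the index with $2^j\le t<2^{j+1}$ gives a ratio at most $1/3$. The remaining bounds hold factor by factor. ∎

### 7.2 Proof of Proposition 1

Write $G$ in the variables $p_m=f_m/b_m\in[-1,1]$ and expand it in products of Chebyshev polynomials. There are at most $(M+1)^D$ products of total degree at most $D$. By orthogonality, each has a coefficient of magnitude at most $2^DW$. The recurrence for $T_j$ shows that its monomial coefficients have absolute sum at most $3^j$. The monomial coefficients of $G$ therefore have absolute sum at most $W(6(M+1))^D$.

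The kernel $K_D$ has feature map $\bar\phi^{\otimes D}$, where
$$\bar\phi=(1,\phi_1,\dots,\phi_M)/\sqrt{M+1},\qquad \|\bar\phi\|\le1.$$
Each $p_m$, and also the constant 1, is a linear form in $\bar\phi$ of norm at most $\sqrt{M+1}$. Every monomial is a product of $D$ such forms. Hence $h^*=G(f_1,\dots,f_M)$ has norm at most
$$W(6(M+1))^D(M+1)^{D/2}\le R.$$

The hinge subgradients have norm at most 1. Telescoping $\|h_i-h^*\|^2$ bounds the cumulative hinge loss of the $h_i$ by that of $h^*$ plus $R^2/(2\eta)+\eta l/2=R\sqrt l$. Since $h_i$ is independent of $(x_i,y_i)$, convexity gives
$$\mathbb E[1-y\bar h(x)]_+\le\mathbb E[1-yh^*(x)]_++R/\sqrt l .$$
Finally, the random threshold errs on $(x,y)$ with probability at most $\frac12[1-y\bar h(x)]_+$. ∎

### 7.3 Proof of Theorem 1

The inequality $kb_k^2\le B^2$ gives $H_{\rm veto}^5\le B^2$ and $H_{\rm maj}^3\le B^2$. In each case we construct $G$ with $yG\ge1$ almost surely. Let $k=E$ and $a=a_{B,\,1/(8M^2)}$. The degree of $a$ is $O(\log^2(2B))$.

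**Veto-consensus.** For $m>k$ we have $b_m<(k+1)^2$, so $q_m=q_{b_m,\,1/(4M)}$ has degree $O(k\log(2B))$. Define
$$G_0=\Big(1-\sum_{m>k}q_m(f_m)\Big)\prod_{m\le k}a(f_m)\;-\;\sum_{m\le k}a(-f_m)\prod_{\substack{j\le k\\ j\ne m}}a(f_j).$$

On a positive example every $f_m\ge1$. Hence
$$G_0\ge\Big(1-\frac14-\frac18\Big)\prod_{m\le k}a(f_m)\ge\frac12.$$

On a negative example some $f_m\le0$. If $m>k$, the first term is nonpositive. If $m\le k$, the first term is at most $\prod_{j\le k}a(f_j)$, which is at most the $m$th subtracted term. All subtracted terms are nonnegative, so $G_0\le0$ in both cases. Take $G=4G_0-1$.

**Majority.** For $m>k$ we have $b_m<k+1$, so $s_m=s_{b_m,\,1/(8M)}$ has degree $O(k\log(2B))$. For $\sigma\in\{\pm1\}^k$ put
$$F_\sigma=\sum_{m\le k}\sigma_m+\sum_{m>k}\big(1-2s_m(f_m)\big),\qquad G=2\sum_\sigma F_\sigma\prod_{m\le k}a(\sigma_mf_m).$$
We always have $|F_\sigma|\le M$.

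Let $\sigma^*$ be the true signs of the first $k$ rules, and let $A=\prod_{m\le k}a(|f_m|)\ge1$. The true vote total is an odd integer with the sign of $y$, and $F_{\sigma^*}$ is within $1/4$ of it. Thus $yF_{\sigma^*}\ge3/4$. The products belonging to all other $\sigma$ sum to at most
$$\big((1+1/(8M^2))^k-1\big)A\le A/(4M).$$
Therefore $yG\ge2(3/4-1/4)A\ge1$.

**Arbitrary $\Phi$.** Use the same $G$ with $k=M$ and $F_\sigma=\Phi(\sigma)$.

In all three cases, Lemma 1 gives degree $O(k\log^2(2B))$ and the bound $W=\exp(O(k\log^3(2B)))$ on the box. Proposition 1 completes the proof. ∎

### 7.4 Proof of Theorem 2

We construct $G$ such that, almost surely,
$$\tfrac12[1-yG]_+\le\Psi(yg)+\varepsilon. \tag{1}$$
Proposition 1 then gives error $L(g)+2\varepsilon$, and we rescale $\varepsilon$.

**Clean positive class.** Let $G=1-2\sum_m q_{b_m,\,\varepsilon/M}(f_m)$. On positive examples the left side of (1) is at most $\varepsilon$. On negative examples it is 0 when $g\le0$, and at most $1=\Psi(-g)$ when $g>0$. Both the degree and $\log W$ are $O(\sqrt{b_1}\log(2B/\varepsilon))$.

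**Arbitrary distribution.** Let $I_j=\{m:2^j\le b_m<2^{j+1}\}$ and $M_j=|I_j|$, and discard empty groups. At most $1+\log_2B$ groups remain, and each satisfies $2^j\sqrt{M_j}\le B$.

Let $D_j=O(\sqrt{M_j}\log(1/\varepsilon))$ be the degree of $q_{M_j,\varepsilon}$, and set $\delta=\varepsilon/\sum_jD_j^2$. For $\tau\in\{0,-1/2\}$ define
$$S_j=\sum_{m\in I_j}s_{b_m+1,\,\delta}(f_m-\tau),\qquad U_\tau=\prod_j q_{M_j,\varepsilon}(S_j).$$
On the box we have $S_j\in[0,M_j]$, so $U_\tau\in[0,1]$. Moreover:

- If $g\le\tau$, then some $S_j\ge1-\delta\ge1/2$. Hence $U_\tau\le\varepsilon$.
- If $g\ge\tau+1/2$, then every $S_j\le M_j\delta$. Markov's inequality for polynomials bounds $|q'_{M_j,\varepsilon}|$ by $D_j^2/M_j$ on $[0,M_j]$. The $j$th factor is therefore at least $1-D_j^2\delta$, and $U_\tau\ge1-\varepsilon$.

Take $G=U_0+U_{-1/2}-1$, so that $|G|\le1$ on the box. We check (1) in three cases.

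- If $yg\ge1/2$, both $U_\tau$ are within $\varepsilon$ of $(1+y)/2$. The left side is at most $\varepsilon$.
- If $0\le yg<1/2$, at least one of them is. The left side is at most $(1+\varepsilon)/2$, while $\Psi(yg)>1/2$.
- If $yg<0$, the left side is at most $1=\Psi(yg)$.

The degree of $G$ is at most
$$\sum_j D_j\cdot O\big(2^j\log(1/\delta)\big)=O\big(B\log^3(2B/\varepsilon)\big).$$
Proposition 1 with $W=1$ gives the stated time. ∎

### 7.5 Proof of Theorem 3

Throughout, $n$ is sufficiently large.

**Lemma 2.** *Let $e$ be uniform on $[-1/16,1/16]$. There is a finite set $V$ of unit vectors such that, for every $q(z,\theta)\in[-1,1]$,*
$$\frac1{|V|}\sum_{v\in V}\big(\mathbb E_{P_v}q-\mathbb E_{P_0}q\big)^2\le14e^{-n/3}.$$

*Proof.* Let $V$ be a maximal $1/2$-separated set of unit vectors. The caps $\{u:\langle u,v\rangle\ge7/8\}$, for $v\in V$, cover the sphere. Each has measure at most $e^{-n(7/8)^2/2}$, so $|V|\ge e^{n/3}$.

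Let $\rho$ be the density of $e$ on the circle, and put
$$Z_v=\frac{dP_v}{dP_0}-1=\rho(\theta-\sqrt n\langle v,z\rangle)-1.$$
Parseval's identity gives $\sum_{j\ne0}|\hat\rho(j)|^2=7$. Integrating first over $\theta$ and then over $z$ gives
$$\mathbb E_{P_0}Z_uZ_v=\sum_{j\ne0}|\hat\rho(j)|^2e^{-2\pi^2j^2n\|u-v\|^2}.$$
The Gram matrix of the $Z_v$ therefore has operator norm at most $7+7|V|e^{-\pi^2n/2}$. This norm bounds $\sum_v(\mathbb E_{P_0}qZ_v)^2$. Divide by $|V|$. ∎

**The distributions.** Fix two sets of phases, $A_+$ and $A_-$. Each is the whole circle or one of the arcs
$$J_0=[-1/16,1/16],\qquad J_{1/2}=[7/16,9/16].$$
To generate an example, choose $y$ uniformly. Draw $(z,\theta)$ until $\theta\in A_y$ and $\|z\|\le2\sqrt n$. Output $y$ together with
$$x=\Big(\frac{z}{4\sqrt n},\ \frac{z\otimes z}{8n}\Big),\qquad\|x\|\le1.$$
Call the resulting law $Q_v$ or $Q_0$, according to the source of the samples.

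Put $t=\sqrt n\langle v,z\rangle$. Before rejection, $t\sim N(0,n)$, so $\theta$ is within $o(1)$ of uniform in total variation. The norm test fails with probability $e^{-\Omega(n)}$. Each draw is thus accepted with probability at least $1/10$.

Under $Q_0$ the label is independent of $x$, so every classifier has error $1/2$. Under $Q_v$ we have $|t|\le2n$ and
$$\theta\in J_0\ \Rightarrow\ \operatorname{dist}(t,\mathbb Z)\le\tfrac18,\qquad \theta\in J_{1/2}\ \Rightarrow\ \operatorname{dist}(t,\mathbb Z)\ge\tfrac38 .$$
Furthermore, $\alpha+\beta t+\gamma t^2$ is a rule for the linear kernel on $x$, with norm at most
$$|\alpha|+4n|\beta|+8n^2|\gamma|. \tag{2}$$

**The four instances.** Unused rules are set to the constant 1, except for majority.

*Separable data.* Take $A_-=J_0$ and $A_+=J_{1/2}$. For each integer $|j|\le2n$ let
$$f_j=16(t-j)^2-\tfrac54 .$$
On a positive example every $f_j\ge1$. On a negative example the integer nearest to $t$ has $f_j\le-1$, and all other rules are at least 1. There are $4n+1$ rules, each of norm at most $450n^2$ by (2). They fit the profile when $n=\lfloor H_{\rm veto}/22\rfloor$.

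*Majority.* Use the same arcs. For $-2n\le j<2n$, take the two rules $8(t-j-\frac14)$ and $8(j+\frac34-t)$. Each has magnitude at least 1 on the data and norm at most $48n$. The signs of a pair sum to 2 if $t\in(j+\frac14,j+\frac34)$, and to 0 otherwise. These $8n$ votes therefore total 2 on positive examples and 0 on negative ones. Take $n=\lfloor H_{\rm maj}/48\rfloor$. An odd number of rules remain, and we set them to constants $\pm1$ summing to $-1$.

*Clean positive class.* Take $A_+=J_{1/2}$ and let $A_-$ be the whole circle. Use the rule $16t^2-\frac54$, of norm at most $130n^2$, with $n=\lfloor\sqrt{b_1}/12\rfloor$. Positive examples have zero ramp loss. So do negative examples with $|t|\le1/8$.

*Clean negative class.* Take $A_-=J_{1/2}$ and let $A_+$ be the whole circle. Use the rules $2\pm8t$, of norm at most $34n$, with $n=\lfloor b_2/34\rfloor$. Negative examples have zero ramp loss. So do positive examples with $|t|\le1/8$.

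In the last two instances, the noisy class has $|t|\le1/8$ with probability
$$\frac{1-o(1)}{4\sqrt{2\pi n}}\ge\frac{0.08}{\sqrt n}.$$
Hence $L(g)\le\frac12-\frac1{25\sqrt n}$. In all four instances $n=\Theta(E)$ and $n\le E$. A successful learner must therefore have expected error at most
$$\frac12-\frac1{50\sqrt n} \tag{3}$$
under every $Q_v$.

**Statistical queries.** Use the uniform noise of Lemma 2. Given $y$, an expectation under $Q_v$ is a ratio of two expectations under $P_v$, with denominator at least $1/10$. If $|r_0/s_0|\le1$ and $s>0$, then
$$|r/s-r_0/s_0|\le(|r-r_0|+|s-s_0|)/s.$$
Lemma 2 and the triangle inequality in $L^2(V)$ now give, for every $q(x,y)\in[-1,1]$,
$$\frac1{|V|}\sum_{v\in V}\big(\mathbb E_{Q_v}q-\mathbb E_{Q_0}q\big)^2\le5600\,e^{-n/3}. \tag{4}$$

Consider a learner of cost $T\le e^{n/12}$ and fix its random bits. Let the oracle return the $Q_0$ expectation whenever that answer is valid, and the true expectation otherwise. The run in which all answers are $Q_0$ expectations does not depend on $v$. By (4), the fraction of $v\in V$ for which some answer in this run is invalid is at most
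$$5600\,T^3e^{-n/3}\le5600\,e^{-n/12}.$$
Applying (4) to the error indicator of this run's output shows that its average error over $v$ is at least $\frac12-75e^{-n/6}$. After averaging over the random bits, some $v$ forces expected error at least $\frac12-5700e^{-n/12}$. This contradicts (3).

**General algorithms.** Use the noise of Assumption 1. Convert the given samples as above, train the learner, and test it on one fresh example. The probability of a mistake is exactly $1/2$ under $P_0$ and at most (3) under every $P_v$. Repeating this $O(n)$ times distinguishes the two cases. A learner with running time $T$ thus yields a distinguisher with running time $T\cdot\mathrm{poly}(n)$, so $T\ge2^{\Omega(n)}$. ∎

### 7.6 Proof of Corollary 1

By the classification of Post (1941), there are seven such families. Two contain only functions of at most one input. The other five are the conjunctions, the disjunctions, the affine functions over $\mathbb F_2$, the monotone functions, and all functions.

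In the first two families the target is a single rule, and Proposition 1 applies with $D=1$. Conjunctions are covered by Theorems 1 and 3, because every rule in the separable instance has magnitude at least 1. Disjunctions reduce to conjunctions by negating the rules and the label.

For the last three families, Theorem 1 gives the upper bound. For the lower bound, let $x$ be uniform on $\{\pm1\}^n$ and use the coordinate kernels $x_ix_i'$. Every parity of coordinates is an affine function of the $n$ rules $x_i$. It is also a monotone function of the $2n$ rules $\pm x_i$. All these rules have norm 1, so we may take $n=\lfloor B^2/2\rfloor$. Learning parities has SQ cost $2^{\Omega(n)}$ (Kearns 1998). ∎

### 7.7 Proof of Theorem 4

**Upper bound.** This is the perceptron argument. Start with zero rules $\hat f_m$, and predict $+1$ exactly when all of them are positive.

- After a mistake on a positive example, choose $m$ with $\hat f_m(x)\le0$ and add $(\phi_m(x),1)$ to its parameters.
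- After a mistake on a negative example, request its subgroup label $m$ and subtract $(\phi_m(x),1)$ from the parameters of $\hat f_m$.

Each update raises the inner product with the stacked true parameters by at least 1. It raises the squared norm of the stacked estimate by at most 2. After $u$ updates we have $u\le B\sqrt{2u}$, so $u\le2B^2$. On $l$ examples, a uniformly chosen iterate has expected error at most $2B^2/l$.

**Lower bound.** Set $n=\lceil C\log T\rceil$, where $C$ is a large constant depending on $c_0$, and let
$$N=\lfloor B^2/(2^{20}n^5)\rfloor.$$
If $c$ is small enough, then $N\ge1$.

Place $N$ copies of the separable instance in orthogonal blocks of coordinates, with independent uniform secrets $v_1,\dots,v_N$. Each example comes from a uniformly random block. The offset of $f_j$ does not depend on the secret. Concatenating the weight vectors therefore gives $4n+1$ rules that separate all blocks, each of norm at most $450n^2\sqrt N$. Their total squared norm is at most $5\cdot450^2n^5N\le B^2$. Every negative example has a unique subgroup label.

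Suppose a learner makes at most $h$ requests. We build a distinguisher as follows.

1. Choose a block $i$ uniformly. Generate its examples from the unknown source, and generate all other blocks with secrets of our own.
2. Fix the training examples and the learner's random bits. Run the learner once for each string of $\lfloor10h/N\rfloor$ possible subgroup labels. Answer requests in block $i$ from the string, and answer all other requests truthfully.
3. Discard any run that exceeds time $T$ or needs more answers than its string contains.
4. Using fresh examples from block $i$, estimate the errors of all resulting classifiers within $0.08$, with total failure probability at most $0.05$. A prediction that exceeds time $T$ counts as $+1$. Accept if some estimate is below $0.42$.

If the source is $P_0$, every classifier has error $1/2$ on block $i$. The acceptance probability is then at most $0.05$.

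If the source is $P_v$ with $v$ uniform, consider the run in which all answers are truthful. That run is independent of $i$. Its expected number of requests in block $i$ is at most $h/N$, and its expected error there is at most $1/10$. By Markov's inequality, with probability at least $1-0.1-0.3=0.6$, it makes at most $10h/N$ such requests and has error at most $1/3$ on block $i$. In that event it is among the enumerated runs. The acceptance probability is thus at least $0.55$.

We may assume $h\le T$, and we have $B\le T$. The distinguisher therefore runs in time
$$T^{O(1)}(4n+1)^{10h/N}.$$
For large $C$, the first factor is at most $2^{c_0n/2}$. Assumption 1 then forces $h=\Omega(Nn/\log n)$. Since $N\ge B^2/(2^{21}n^5)$, we obtain
$$h=\Omega\!\left(\frac{B^2}{(\log T)^4\log\log T}\right).\qquad∎$$
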